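\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf THEOREM}
\newtheorem{lemma}{\bf LEMMA}
\newtheorem{corollary}{\bf COROLLARY}
\newtheorem{definition}{\bf Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PY}{\mathcal{P}(\mathcal{Y})}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Encoder-Decoder Structures under Information Loss:\\ A Sharp Functional Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silva, Faraggi, Ramirez, Ega\~na and Pavez showed that an encoder $\eta$ is information sufficient exactly when the label can be written as $Y=f(W,\eta(X))$, with noise $W$ independent of $X$. We extend this characterization to all encoders, with optimal constants. Every model with $M$ classes has a single noise $W$ such that, for every encoder, a suitable decoder satisfies the equation outside an event of probability at most $[\frac23(1-M^{-2})\,I(X;Y|\eta(X))]^{1/2}$. The constant is the best possible for every $M$, and we also find the best constant for every label prior. Known correlated sampling bounds give the constant $2$. Our second result is a converse for individual models. Whenever the posterior vector has an almost everywhere continuous density, the minimax failure probability over encoders with information loss at most $\epsilon$ is asymptotic to $[\frac23(1-\E\sum_y\mu_{Y|X}(y|X)^3)\,\epsilon]^{1/2}$ as $\epsilon\to0$. Gumbel-max noise attains this value for all such models. We also find the exact asymptotics when the noise may be adapted to the encoder, and we extend the upper bound to learned decoders and multilayer architectures.
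\end{abstract}

\section{Introduction}
A classifier with an encoder-decoder design maps an observation $X$ to a latent variable $U=\eta(X)$ and predicts the label $Y\in\{1,\ldots,M\}$ from $U$ alone. A probabilistic basis for this design comes from the noise outsourcing lemma \cite{kallenberg}, which Bloem-Reddy and Teh \cite{bloem} used to describe models with a group symmetry. Silva et al.\ \cite{silva} developed this point of view for arbitrary encoders. Their main structural result \cite[Th.~1]{silva} says that the mutual information loss (MIL) $I(X;Y|U)$ is zero exactly when the model can be written as
\begin{equation}\label{eq_rep}
Y=f(W,\eta(X)),
\end{equation}
with $W$ uniform and independent of $X$. Such an encoder is called information sufficient (IS).

Encoders obtained by training or quantization are rarely IS. Silva et al.\ identify a positive MIL with an increase in cross-entropy risk \cite[Th.~4]{silva}, but their results do not say what remains of (\ref{eq_rep}). Two questions arise. How often must (\ref{eq_rep}) fail at a given MIL? And can the noise be fixed before the encoder is known? The second question matters if (\ref{eq_rep}) is to describe how labels are generated, since that mechanism does not change when a learner changes its encoder.

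Existing tools give partial answers. For one fixed encoder, maximal coupling and Pinsker's inequality bound the failure probability by $\sqrt{I(X;Y|U)/2}$. Similar uses of Pinsker's inequality control the excess risk \cite{gyorfi} and the information bottleneck objective \cite{tavakoli} under approximate sufficiency. For a noise shared by all encoders, the closest work is on correlated sampling. One can sample from all distributions at once so that any two at total variation distance $t$ disagree with probability at most $2t/(1+t)$ \cite{kt,holenstein}. Bavarian et al.\ \cite{bavarian} proved that no better alphabet-free bound in $t$ exists. The Gumbel-max rule meets this bound, and its collision probability is known exactly \cite{moulton,angel,daliri}. With Pinsker's inequality, the bound $2t/(1+t)$ gives a failure probability of at most $\sqrt{2I(X;Y|U)}$. The strong functional representation lemma \cite{li_elgamal}, whose optimal additive constant was recently found by Li \cite{li2026}, addresses a different quantity, the entropy $H(Y|W)$.

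\subsection{Contributions}
Our first result (Theorem~\ref{th_stable}) extends \cite[Th.~1]{silva} from IS encoders to all encoders. Every model has one noise for which, simultaneously for all $\eta$ and with explicit decoders $f_\eta$,
\begin{equation}\label{eq_intro}
\PP\big(Y\neq f_\eta(W,\eta(X))\big)^2\le\frac23\Big(1-\sum_{y}\mu_Y(y)^3\Big)\,I(X;Y|\eta(X)).
\end{equation}
The constant is more than three times smaller than the one obtained through total variation. The proof rests on a Pinsker-type inequality for couplings without communication (Lemma~\ref{lm_pinsker}).

Our second result (Theorem~\ref{th_exact}) shows that this construction is optimal model by model. Under a regularity condition on the posterior, it gives the exact small-loss asymptotics of the minimax failure probability, over all noises and all measurable decoders. It follows that the constant in (\ref{eq_intro}) is optimal for every label prior (Corollary~\ref{cor_const}). The theorem also gives the exact asymptotics for a noise adapted to the encoder. The two answers agree for $M=2$ and differ for every $M\ge3$. We know of no earlier determination of the optimal constant for a shared noise in terms of mutual information or Kullback--Leibler (KL) divergence, for any $M\ge3$.

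Finally, Theorem~\ref{th_learning} covers arbitrary soft decoders and multilayer encoders, with the same noise.

\subsection{Organization}
Section~\ref{sec_prelim} fixes notation. Section~\ref{sec_stable} gives the characterization for lossy encoders, and Section~\ref{sec_opt} establishes its optimality. Section~\ref{sec_learning} treats learning and deep architectures, and Section~\ref{sec_summary} lists what remains open. The main proofs are in the Appendices.

\section{Preliminaries}\label{sec_prelim}
A model is the law $\mu_{X,Y}$ of a pair $(X,Y)$ in $\mathbb{R}^d\times\Y$, where $\Y=\{1,\ldots,M\}$ and $M\ge2$. We identify $\PY$ with the probability simplex in $\mathbb{R}^M$. The posterior is $\pi(x)=\mu_{Y|X}(\cdot|x)$, and $\Pi=\pi(X)$. Logarithms are natural, $D(p\|q)$ is the KL divergence, and $V(p,q)=\max_{A\subset\Y}(p(A)-q(A))$. Pinsker's inequality reads $2V(p,q)^2\le D(p\|q)$ \cite{cover}.

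\subsection{Information Loss and Cross-Entropy Risk}
An encoder is a measurable map $\eta$ from $\mathbb{R}^d$ to a measurable space $\mathcal U$. Write $U=\eta(X)$ and $\Pi^\eta=\mu_{Y|U}(\cdot|U)=\E[\Pi|U]$. The MIL of $\eta$ is
\[
I(X;Y|U)=I(X;Y)-I(U;Y)=\E\,D(\Pi\|\Pi^\eta).
\]
A soft decoder is a measurable map $u\mapsto v(\cdot|u)\in\PY$. Its cross-entropy risk $r=\E[-\log v(Y|U)]$ satisfies \cite[proof of Th.~7]{silva}
\begin{equation}\label{eq_risk}
r-H(Y|X)=\E\,D(\Pi\|v(\cdot|U))=I(X;Y|U)+\E\,D(\Pi^\eta\|v(\cdot|U)).
\end{equation}

\subsection{Noise and Representation Error}
\begin{definition}
A \emph{noise} for $\mu_{X,Y}$ is a random variable $W$ in a standard Borel space, defined jointly with $(X,Y)\sim\mu_{X,Y}$ and independent of $X$. The \emph{representation error} of an encoder $\eta$ under $W$ is
\[
\err(W,\eta)\equiv\inf_f\,\PP\big(Y\ne f(W,\eta(X))\big),
\]
where $f$ ranges over measurable functions.
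\end{definition}
Choosing a noise means choosing the joint law of $(W,X,Y)$. In these terms, \cite[Th.~1]{silva} states that $\eta$ is IS if and only if some noise $W\sim\mathrm{Unif}[0,1]$ and some $f$ achieve zero error.

\subsection{The Gumbel-Max Decoder}
Fix measurable maps $T_1,\ldots,T_M:[0,1]\to(0,\infty)$ that turn $W\sim\mathrm{Unif}[0,1]$ into independent unit exponential variables. For $p\in\PY$, let
\[
f_*(w,p)\equiv\arg\min_{y\in\Y}\,T_y(w)/p_y,
\]
with $T_y/0=\infty$ and ties resolved by the smallest index. Then $f_*(W,p)$ has law $p$. This is the classical Gumbel-max rule, used as a functional representation in \cite[Remark~1]{li_elgamal}. Take $W_*\sim\mathrm{Unif}[0,1]$ independent of $X\sim\mu_X$ and set
\begin{equation}\label{eq_canon}
Y=f_*(W_*,\Pi).
\end{equation}
Then $(X,Y)\sim\mu_{X,Y}$, so $W_*$ is a noise for the model. Its definition involves no encoder.

\section{A Functional Characterization for Lossy Encoders}\label{sec_stable}
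Our bounds involve the concave function
\[
\tau(p)\equiv\frac13\Big(1-\sum_yp_y^3\Big),\qquad p\in\PY .
\]

\begin{theorem}\label{th_stable}
Let $\mu_{X,Y}$ be any model.
\begin{itemize}
\item[i)] Under the noise $W_*$ of (\ref{eq_canon}), every encoder $\eta$ satisfies
\begin{equation}\label{eq_main}
\err(W_*,\eta)^2\le\PP\big(Y\ne f_*(W_*,\mu_{Y|U}(\cdot|U))\big)^2\le2\,\E[\tau(\Pi^\eta)]\;I(X;Y|U).
\end{equation}
Moreover, $2\,\E[\tau(\Pi^\eta)]\le2\tau(\mu_Y)\le\frac23(1-M^{-2})$.
\item[ii)] For every noise $W$ and every encoder $\eta$, the number $\delta=\err(W,\eta)$ satisfies
\[
I(X;Y|U)\le h_b(\delta)+\delta\log(M-1),
\]
where $h_b$ is the binary entropy.
\end{itemize}
\end{theorem}
(See Appendix~\ref{app_upper} for the proof.)

Three comments on Theorem~\ref{th_stable}:
\begin{itemize}
\item[i)] Setting $I(X;Y|U)=0$ in part i) and $\delta=0$ in part ii) gives the two implications of \cite[Th.~1]{silva}. Part ii) is a routine use of Fano's inequality, and the new content is part i).
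\item[ii)] Neither $W_*$ nor $f_*$ depends on $\eta$. The encoder enters only through the latent posterior passed to $f_*$.
\item[iii)] The choice of noise matters. The textbook proof of noise outsourcing uses the quantile transform, which admits no bound that is uniform in $M$ and vanishes with the MIL. To see this, let $X$ be a fair bit and let $Y$ be uniform on $\{1+X,\ldots,M-1+X\}$ given $X$. The constant encoder has MIL $(\log2)/(M-1)$. The quantile transform gives $Y=\lceil(M-1)W\rceil+X$, so its representation error is $1/2$ for every $M$.
\end{itemize}

The main step is the following inequality for two distributions.

\begin{lemma}\label{lm_pinsker}
Let $p,q\in\PY$ satisfy $D(p\|q)<\infty$, and let $\Delta(p,q)\equiv\PP(f_*(W_*,p)\ne f_*(W_*,q))$. Then
\[
\Delta(p,q)^2\le\frac23\Big(1-\max\Big\{\sum_yp_yq_y^2,\ M^{-2}\Big\}\Big)D(p\|q).
\]
\end{lemma}
(See Appendix~\ref{app_pinsker} for the proof.)

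The proof starts from the collision formula of \cite{moulton,angel,daliri} and shows that $\Delta\le2\,\mathrm{AUC}-1$, where AUC is the area under the ROC curve of the likelihood ratio test. Khajavi and Kuh \cite[Th.~6]{khajavi} found the sharp alphabet-free relation between AUC and KL divergence, which from that point gives the constant $2/3$. We obtain the two corrections by keeping track of the atoms of $q$.

\section{Optimality Analysis: The Exact Cost of a Small Information Loss}\label{sec_opt}
Fix a model, and let $\mathcal E_\epsilon$ be the class of encoders with MIL at most $\epsilon$. The two orders in which noise and encoder can be chosen give two quantities:
\[
\overline\omega(\epsilon)\equiv\inf_W\sup_{\eta\in\mathcal E_\epsilon}\err(W,\eta),\qquad
\underline\omega(\epsilon)\equiv\sup_{\eta\in\mathcal E_\epsilon}\inf_W\err(W,\eta).
\]
In $\overline\omega$, the noise may depend on the model and on $\epsilon$, and each encoder is given its best decoder. In $\underline\omega$, the noise may also depend on the encoder.

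\begin{definition}
A model is \emph{regular} if $\Pi$ has a density with respect to the $(M-1)$-dimensional Lebesgue measure on $\PY$, and this density is continuous almost everywhere.
\end{definition}
For example, Gaussian classes with positive priors, a common nonsingular covariance and affinely independent means form a regular model. Indeed, the vector of log-odds is a surjective affine function of $X$, and $\Pi$ is its image under a diffeomorphism.

\subsection{The Minimax Result}
\begin{theorem}\label{th_exact}
Let $\mu_{X,Y}$ be regular.
\begin{itemize}
\item[i)] For a noise shared by all encoders,
\[
\lim_{\epsilon\downarrow0}\frac{\overline\omega(\epsilon)^2}{\epsilon}=2\,\E[\tau(\Pi)]=\frac23\Big(1-\E\sum_y\mu_{Y|X}(y|X)^3\Big),
\]
and the noise $W_*$ attains this limit.
\item[ii)] For a noise adapted to the encoder,
\[
\lim_{\epsilon\downarrow0}\frac{\underline\omega(\epsilon)^2}{\epsilon}=2\,\E[\beta(\Pi)],\qquad\text{where }\ \beta(p)\equiv\max_{A\subset\Y}p(A)(1-p(A)).
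\]
\end{itemize}
\end{theorem}
(See Appendix~\ref{app_lower} for the proof.)

Reading Theorem~\ref{th_exact}:
\begin{itemize}
\item[i)] The rule $f_*$ is the same for all models. Still, no representation designed for a particular regular model improves on it to leading order.
\item[ii)] We have $p(A)(1-p(A))=\frac13(1-p(A)^3-p(A^c)^3)$. Hence $\beta=\tau$ if $M=2$, and $\beta<\tau$ in the interior of the simplex if $M\ge3$. With three or more classes, fixing the noise in advance therefore has a strictly positive cost in every regular model.
\item[iii)] Part ii) is a local form of Pinsker's inequality. The role of the most balanced event in such bounds is known from Ordentlich and Weinberger \cite{ordentlich}.
\item[iv)] The converse in part i) is geometric. Each value of the noise partitions the simplex into $M$ cells, and an encoder that merges two posteriors on opposite sides of an interface causes an error. We bound the size of the interfaces in $M$ directions attached to the cyclic orderings of the labels. The bound is a paired calibration, a technique of Lawlor and Morgan \cite{lawlor}. The passage from finite differences to interfaces adapts an argument of Esedo\u{g}lu and Otto \cite{esedoglu}. A related isoperimetric problem on the simplex was solved by Mirzakhani and Vondr\'ak \cite{mirzakhani}.
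\end{itemize}

\subsection{Optimal Constants}
\begin{corollary}\label{cor_const}
Let $d\ge1$ and $M\ge2$.
\begin{itemize}
\item[i)] Let $q\in\PY$ have positive entries. The least $c$ such that every model with $\mu_Y=q$ has a noise with $\err(W,\eta)^2\le c\,I(X;Y|\eta(X))$ for all $\eta$ is $c=\frac23(1-\sum_yq_y^3)$. With no restriction on $\mu_Y$, it is $c=\frac23(1-M^{-2})$.
\item[ii)] Let $W$ be a random seed and let $f,g$ be measurable rules, with $f(W,p)\sim p$ for all $p\in\PY$. If $\PP(f(W,p)\ne g(W,q))^2\le c\,D(p\|q)$ for all $p,q$, then $c\ge\frac23(1-M^{-2})$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th_stable} shows that the constants in i) suffice. Conversely, let $X$ be uniform on $[0,1]^d$, and choose a Borel map $\pi$ that makes $\Pi$ uniform on a small $(M-1)$-dimensional cube centered at $q$. This model is regular and has $\mu_Y=q$. A valid constant $c$ gives $\overline\omega(\epsilon)^2\le c\epsilon$, so $c\ge2\,\E[\tau(\Pi)]$ by Theorem~\ref{th_exact}. Shrinking the cube gives $c\ge2\tau(q)$. The uniform $q$ gives the second claim.

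For ii), the choice $Y=f(W,\Pi)$, with $W$ independent of $X$, defines a noise for any model. By Jensen's inequality, the decoder $g(W,\Pi^\eta)$ has squared error probability at most $c\,I(X;Y|U)$. Now apply i).
\end{IEEEproof}

\section{Learned Decoders and Multi-Layer Architectures}\label{sec_learning}
A learner does not know $\mu_{Y|U}$ and uses a fitted soft decoder in its place. The noise $W_*$ also covers this case, and it links the predictions made at different depths of a network.

\begin{theorem}\label{th_learning}
Let $\mu_{X,Y}$ be any model, realized as in (\ref{eq_canon}).
\begin{itemize}
\item[i)] For every encoder $\eta$ and every soft decoder $v$ with finite risk $r$,
\[
\PP\big(Y\ne f_*(W_*,v(\cdot|U))\big)^2\le\frac23\big(1-\max\{e^{-2r},M^{-2}\}\big)\Big[I(X;Y|U)+\E\,D(\Pi^\eta\|v(\cdot|U))\Big].
\]
\item[ii)] Let $U_0=X$, $U_j=\eta_j(U_{j-1})$ for $1\le j\le K$, and $Y_j=f_*(W_*,\mu_{Y|U_j}(\cdot|U_j))$. Then $Y_0=Y$ and, for $0\le i<j\le K$,
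\[
\PP(Y_i\ne Y_j)^2\le2\tau(\mu_Y)\sum_{l=i+1}^jI(U_{l-1};Y|U_l).
\]
\end{itemize}
\end{theorem}
(See Appendix~\ref{app_upper} for the proof.)

The bracket in part i) is the excess risk (\ref{eq_risk}), whose two terms are the encoder and decoder terms of \cite[Th.~7]{silva}. Since $W_*$ does not depend on $(\eta,v)$, the bound holds conditionally on any independent training sample. A scheme that is consistent in cross-entropy therefore recovers the fixed mechanism (\ref{eq_canon}): given $W_*$, it reproduces the realized label with probability tending to one. Part ii) gives a similar meaning to the layer-wise losses of \cite[Th.~6]{silva}.

\section{Summary and Discussion}\label{sec_summary}
\begin{itemize}
\item The equation $Y=f(W,\eta(X))$ is stable under information loss. One noise serves all encoders, and the failure probability is bounded by a constant times the square root of the MIL.
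\item The optimal constant is now known for every number of classes and every label prior. It is also known asymptotically for every regular model, under both orders of choosing the noise and the encoder.
\item Two questions remain open. We have not determined $\overline\omega(\epsilon)$ at a fixed $\epsilon>0$. Nor have we found its asymptotics for non-regular models, such as those whose posterior lies on a lower-dimensional surface. The upper bounds hold in both cases.
\end{itemize}

\appendices
\section{Proof of Lemma \ref{lm_pinsker}}\label{app_pinsker}
\subsection{Preliminaries}
For $q\in\PY$ with positive entries, define the centered mid-ranks
\[
s_y\equiv\sum_{z<y}q_z-\sum_{z>y}q_z .
\]
The intervals $[s_y-q_y,s_y+q_y]$ tile $[-1,1]$. Integrating $t/2$, $t^2/2$ and $e^{\lambda t}/2$ over this tiling gives, with $\phi(t)=\sinh(t)/t$ and $\lambda>0$,
\begin{equation}\label{eq_rank}
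\sum_yq_ys_y=0,\qquad\sum_yq_ys_y^2=\tau(q),\qquad\sum_yq_ye^{\lambda s_y}\phi(\lambda q_y)=\phi(\lambda).
\end{equation}
The middle identity is the classical correction for ties in rank statistics.

We use two more elementary facts. Comparing Taylor coefficients gives $t\cosh t\le(1+t^2/3)\sinh t$ for $t>0$, that is, $(\log\phi)'(t)\le t/3$. Also, Jensen's inequality gives the Gibbs variational bound
\begin{equation}\label{eq_gibbs}
\sum_yp_yg_y\le D(p\|q)+\log\sum_yq_ye^{g_y},\qquad g\in\mathbb{R}^M.
\end{equation}

\subsection{Main Argument}
\begin{IEEEproof}
Labels with $q_y=0$ have $p_y=0$ and can be deleted, since lowering $M$ strengthens the claim. If one label remains, then $\Delta=0$. Otherwise, relabel so that $l_y=p_y/q_y$ is nondecreasing. Write $\Delta=\Delta(p,q)$ and $D=D(p\|q)$.

\emph{Step 1: reduction to mid-ranks.} Let $p_y>0$. Up to a null set, both samples equal $y$ exactly when $T_z>T_y\max\{p_z/p_y,q_z/q_y\}$ for all $z\ne y$. Conditioning on $T_y$ shows that this event has probability
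\[
\frac1{\sum_z\max\{p_z/p_y,q_z/q_y\}}=\frac{p_y}{\sum_zq_z\max\{l_z,l_y\}}=\frac{p_y}{1+c_y},\qquad c_y\equiv\sum_{z<y}q_z(l_y-l_z).
\]
The middle expression shows that $1+c_y\ge l_y$, so $p_y/(1+c_y)\le q_y$. Therefore
\begin{equation}\label{eq_auc}
\Delta=\sum_y\frac{p_yc_y}{1+c_y}\le\sum_yq_yc_y=\sum_{z<y}(p_yq_z-p_zq_y)=\sum_yp_ys_y .
\end{equation}

\emph{Step 2: the correction $\sum_yp_yq_y^2$.} Apply (\ref{eq_gibbs}) with $g_y=\lambda s_y+\log\phi(\lambda q_y)$. By (\ref{eq_rank}), (\ref{eq_auc}) and the bound on $(\log\phi)'$,
\[
\lambda\Delta\le D+\sum_yp_y\big[\log\phi(\lambda)-\log\phi(\lambda q_y)\big]\le D+\frac{\lambda^2}6\Big(1-\sum_yp_yq_y^2\Big).
\]
If $\lambda\Delta\le D+c\lambda^2/6$ for all $\lambda>0$, then $\Delta^2\le\frac23cD$. This proves the first bound.

\emph{Step 3: the correction $M^{-2}$.} If $M=2$, the right side of (\ref{eq_auc}) is $p_2-q_2$, and the claim is Pinsker's inequality. Let $M\ge3$, $c=1-M^{-2}\ge8/9$ and $Z(\lambda)=\sum_yq_ye^{\lambda s_y}$. Jensen's inequality gives $Z\ge1$. From (\ref{eq_rank}), the bound $\phi(t)\ge1+t^2/6$ and the power mean inequality,
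\[
\phi(\lambda)-Z(\lambda)\ge\frac{\lambda^2}6\sum_y\big(q_ye^{\lambda s_y/3}\big)^3\ge\frac{\lambda^2}{6M^2}Z(\lambda/3)^3\ge\frac{\lambda^2}{6M^2}.
\]
Hence
\[
Z(\lambda)\le1+\frac{c\lambda^2}6+\sum_{k\ge2}\frac{\lambda^{2k}}{(2k+1)!}\le e^{c\lambda^2/6}.
\]
The last step uses $1/(2k+1)!\le c^k/(6^kk!)$ for $k\ge2$. This holds at $k=2$ because $c^2\ge3/5$, and it passes from $k$ to $k+1$ because $c(2k+3)\ge3$. Now (\ref{eq_gibbs}) with $g_y=\lambda s_y$ gives $\lambda\Delta\le D+c\lambda^2/6$, and we conclude as in Step~2.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th_stable} and \ref{th_learning}}\label{app_upper}
\begin{IEEEproof}
Let $P,Q$ be $\PY$-valued functions of $X$ with $\E\,D(P\|Q)<\infty$. Since $W_*$ is independent of $X$, Lemma~\ref{lm_pinsker} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq_cs}
\PP\big(f_*(W_*,P)\ne f_*(W_*,Q)\big)^2=\big(\E\,\Delta(P,Q)\big)^2\le\frac23\Big(1-\max\Big\{\E\sum_yP_yQ_y^2,\ M^{-2}\Big\}\Big)\E\,D(P\|Q).
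\end{equation}

For Theorem~\ref{th_stable}~i), take $P=\Pi$ and $Q=\Pi^\eta=\E[P|U]$. Then $\E[P_yQ_y^2]=\E[Q_y^3]$, and (\ref{eq_main}) follows. The remaining inequalities hold because $\tau$ is concave, $\E\,\Pi^\eta=\mu_Y$, and $\tau$ is largest at the uniform distribution.

For Theorem~\ref{th_learning}~ii), argue in the same way with $P=\mu_{Y|U_i}(\cdot|U_i)$ and $Q=\mu_{Y|U_j}(\cdot|U_j)=\E[P|U_j]$. Here $\E\,D(P\|Q)=I(U_i;Y)-I(U_j;Y)$, which is the stated telescoping sum.

For Theorem~\ref{th_learning}~i), take $P=\Pi$ and $Q=v(\cdot|U)$. Use (\ref{eq_risk}) and the bound $\E\sum_yP_yQ_y^2=\E[v(Y|U)^2]\ge e^{-2r}$, which is Jensen's inequality.

It remains to prove Theorem~\ref{th_stable}~ii). Since $W$ is independent of $X$, averaging $\mu_{Y|W,X}$ and $\mu_{Y|W,U}$ over $W$ gives $\Pi$ and $\Pi^\eta$. Joint convexity of the divergence yields
\[
I(X;Y|U)\le\E\,D\big(\mu_{Y|W,X}(\cdot|W,X)\,\|\,\mu_{Y|W,U}(\cdot|W,U)\big)=H(Y|W,U)-H(Y|W,X)\le H(Y|W,U).
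\]
Apply Fano's inequality \cite{cover} to decoders whose error probabilities tend to $\delta$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th_exact}}\label{app_lower}
\subsection{Preliminaries}
Let $n=M-1$, $\mathbb A=\{p\in\mathbb{R}^M:\sum_yp_y=1\}$ and $\mathbb T=\{a\in\mathbb{R}^M:\sum_ya_y=0\}$. We identify $\mathbb A$ isometrically with $\mathbb{R}^n$, so that translations and gradients are elements of $\mathbb T$. Cubes and the Lebesgue measure $|\cdot|$ refer to this identification.

A \emph{labeling} of an open cube $C\subset\mathbb A$ is a measurable map $F:C\to\Y$. For $a\in\mathbb T$, let
\[
N_F(a)\equiv\big|\{p\in C\cap(C-a):F(p)\ne F(p+a)\}\big|.
\]
Since $C$ is convex, a union bound along the points $p,p+a,\ldots,p+ja$ gives
\begin{equation}\label{eq_subadd}
N_F(ja)\le jN_F(a),\qquad j=0,1,2,\ldots
\end{equation}

We use three standard results.
\begin{itemize}
\item[(F1)] (Kolmogorov--Riesz \cite[Th.~4.26]{brezis}.) Let $(u_i)$ be bounded in $L^1(\mathbb{R}^n)$ and supported in a fixed bounded set. If $\sup_i\|u_i(\cdot+a)-u_i\|_1\to0$ as $a\to0$, then $(u_i)$ has a subsequence that converges in $L^1$.
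\item[(F2)] (\cite[Ch.~3]{afp}.) A bounded measurable set $A$ with $\|\one_A(\cdot+a)-\one_A\|_1=O(\|a\|)$ has finite perimeter. That is, its distributional gradient $\nabla\one_A$ is a finite vector measure.
\item[(F3)] (Structure of partitions \cite[Ths.~3.59 and 4.17]{afp}.) Let sets $A_1,\ldots,A_M$ of finite perimeter partition $C$. There are disjoint Borel sets $\Sigma_{yz}=\Sigma_{zy}\subset C$, one for each unordered pair $y\ne z$, and unit vector fields $\nu_{yz}=-\nu_{zy}$ on them, such that in $C$
\[
\nabla\one_{A_y}=\sum_{z\ne y}\nu_{yz}\,\mathcal H^{n-1}|_{\Sigma_{yz}}.
\]
Here $\mathcal H^{n-1}$ is Hausdorff measure, which is counting measure if $n=1$.
\end{itemize}

\subsection{A Calibration from Cyclic Orderings}
\begin{lemma}\label{lm_directions}
Let $q\in\PY$ have positive entries. There are vectors $a^1,\ldots,a^M$ spanning $\mathbb T$, vectors $b^1,\ldots,b^M\in\mathbb T$, and positive weights $\gamma_1,\ldots,\gamma_M$ with sum one, such that:
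\begin{itemize}
\item[a)] $\sum_y(a^k_y)^2/q_y=\tau(q)$ for every $k$;
\item[b)] $\sum_yb^y_y=\tau(q)$;
\item[c)] $\nu\cdot(b^y-b^z)\le\sum_k\gamma_k|\nu\cdot a^k|$ for all $\nu\in\mathbb T$ and $y,z\in\Y$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let the $k$-th ordering of the labels be $k,k+1,\ldots,M,1,\ldots,k-1$. Set $\sigma^k_{yz}=1$ if $z$ precedes $y$ in it, $\sigma^k_{yz}=-1$ if $y$ precedes $z$, and $\sigma^k_{yy}=0$. With $q_0=q_M$, define
\[
s^k_y=\sum_zq_z\sigma^k_{yz},\qquad a^k_y=q_ys^k_y,\qquad\gamma_k=\frac{q_{k-1}+q_k}2,\qquad b^y=\sum_k\gamma_ks^k_y\,a^k .
\]
The $s^k_y$ are the centered mid-ranks of the $k$-th ordering. Thus (\ref{eq_rank}) gives $a^k\in\mathbb T$ and a). It also gives b), since $\sum_yb^y_y=\sum_k\gamma_k\sum_yq_y(s^k_y)^2$.

For $k<M$, passing from ordering $k$ to ordering $k+1$ moves label $k$ from the first position to the last. Hence
\begin{equation}\label{eq_rotate}
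s^{k+1}_y-s^k_y=2(\one\{y=k\}-q_k).
\end{equation}
So $a^{k+1}-a^k=2q_k(\mathbf e_k-q)$, where $\mathbf e_k$ is the $k$-th coordinate vector. These $M-1$ vectors are linearly independent because $q_M>0$. Therefore the $a^k$ span $\mathbb T$.

Fix $z<y$. By the definition of $\sigma^k$ and by (\ref{eq_rotate}),
\begin{equation}\label{eq_two}
\sigma^k_{yz}=1-2\cdot\one\{z<k\le y\},\qquad s^k_y-s^k_z=s^1_y-s^1_z-2\cdot\one\{z<k\le y\}.
\end{equation}
Since $s^1_k-s^1_{k-1}=2\gamma_k$ for $k\ge2$, the second identity gives $\sum_k\gamma_k(s^k_y-s^k_z)=0$. Thus $\sum_k\gamma_ks^k_y$ does not depend on $y$. Its $q$-average is zero, so it vanishes, and $\sum_k\gamma_ka^k=0$.

By (\ref{eq_two}), $\sigma^k_{yz}-(s^k_y-s^k_z)$ does not depend on $k$. Consequently
\[
b^y-b^z=\sum_k\gamma_k(s^k_y-s^k_z)\,a^k=\sum_k\gamma_k\sigma^k_{yz}\,a^k .
\]
Since $|\sigma^k_{yz}|=1$, we get $|\nu\cdot(b^y-b^z)|\le\sum_k\gamma_k|\nu\cdot a^k|$, which proves c).
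\end{IEEEproof}

\subsection{A Lower Bound for Random Labelings}
A \emph{random labeling} is a jointly measurable function of $p\in C$ and a random seed. We call it \emph{exact} if $\PP(F(p)=y)=p_y$ for all $y$ and almost all $p\in C$.

\begin{lemma}\label{lm_labeling}
Let $C\subset\PY$ be an open cube with center $q$, let $a^1,\ldots,a^M$ be as in Lemma~\ref{lm_directions}, and let $0<\kappa<1$. There is $\delta_0>0$, depending only on $C$ and $\kappa$, with the following property. For every $0<\delta<\delta_0$ and every exact random labeling $F$ of $C$, there are $k\in\Y$ and $t\in[1,1+\kappa]$ such that
\[
\E\,N_F(t\delta a^k)\ge(1-\kappa)\,\delta\,\tau(q)\,|C|.
\]
\end{lemma}
\begin{IEEEproof}
Choose a smooth function $\chi$ with compact support in $C$, such that $0\le\chi\le1$ and $\int\chi>(1-\kappa)|C|$. Choose $\xi>0$ with $\tau(q)\int\chi-\xi>(1-\kappa)\tau(q)|C|$. For a deterministic labeling $F$, put
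\[
L(F)=-\int_Cb^{F(p)}\cdot\nabla\chi(p)\,dp,\qquad J_\delta(F)=\sum_k\frac{\gamma_k}\kappa\int_1^{1+\kappa}\frac{N_F(t\delta a^k)}{t\delta}\,dt .
\]
The functional $L$ is bounded, and it is continuous under convergence in measure. We claim that, for some $\delta_0>0$,
\begin{equation}\label{eq_claim}
J_\delta(F)\ge L(F)-\xi\qquad\text{for all $0<\delta<\delta_0$ and all labelings $F$.}
\end{equation}

The lemma follows from (\ref{eq_claim}). Indeed, the derivative of $p\mapsto p_y$ in the direction $b^y$ is $b^y_y$. For an exact random labeling, integration by parts and Lemma~\ref{lm_directions}~b) therefore give
\[
\E\,L(F)=-\sum_y\int_Cp_y\,b^y\cdot\nabla\chi\,dp=\tau(q)\int\chi .
\]
Hence $\E\,J_\delta(F)>(1-\kappa)\tau(q)|C|$. The left side is an average of the numbers $\E\,N_F(t\delta a^k)/(t\delta)$. One of them must exceed the right side, and $t\ge1$.

Suppose that (\ref{eq_claim}) fails. Then there are $\delta_i\to0$ and labelings $F_i$ with $J_{\delta_i}(F_i)<L(F_i)-\xi$. In particular, $J_{\delta_i}(F_i)$ is bounded. The implied constants below do not depend on $i$, $h$ or $a$.

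\emph{Step 1: compactness.} Let $u_{i,y}$ be the indicator of $\{F_i=y\}$, extended by zero outside $C$, and set
\begin{equation}\label{eq_Lambda}
\Lambda_i(a)=\sum_y\|u_{i,y}(\cdot+a)-u_{i,y}\|_{L^1(\mathbb A)}=2N_{F_i}(a)+|C\,\triangle\,(C-a)|.
\end{equation}
The function $\Lambda_i$ is even and subadditive, and $|C\triangle(C-a)|=O(\|a\|)$. The bound on $J_{\delta_i}(F_i)$ gives $\int_1^{1+\kappa}\Lambda_i(t\delta_ia^k)\,dt=O(\delta_i)$ for each $k$. For $0\le h\le\kappa/2$,
\[
\Lambda_i(h\delta_ia^k)\le\Lambda_i((t+h)\delta_ia^k)+\Lambda_i(t\delta_ia^k).
\]
Averaging over $t\in[1,1+\kappa/2]$ gives $\Lambda_i(h\delta_ia^k)=O(\delta_i)$. Since the $a^k$ span $\mathbb T$, every $a\in\mathbb T$ is a sum of $O(1+\|a\|/\delta_i)$ vectors of the form $\pm h\delta_ia^k$ with $0\le h\le\kappa/2$. Therefore
\begin{equation}\label{eq_modulus}
\Lambda_i(a)=O(\|a\|+\delta_i).
\end{equation}
For each fixed $i$, we also have $\Lambda_i(a)\to0$ as $a\to0$. Since $\delta_i\to0$, it follows that $\sup_i\Lambda_i(a)\to0$ as $a\to0$.

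By (F1), we may pass to a subsequence along which every $u_{i,y}$ converges in $L^1$. The limits are the indicators of the cells $A_y=\{F=y\}$ of a labeling $F$. These cells have finite perimeter by (\ref{eq_modulus}) and (F2).

\emph{Step 2: passage to the limit.} Fix $h>0$, $k$ and $t$, and put $j_i=\lfloor h/(t\delta_i)\rfloor$. By (\ref{eq_subadd}),
\[
\frac{N_{F_i}(j_it\delta_ia^k)}h\le\frac{N_{F_i}(t\delta_ia^k)}{t\delta_i}.
\]
The left side tends to $N_F(ha^k)/h$, by (\ref{eq_Lambda}), the $L^1$ convergence and $j_it\delta_i\to h$. Fatou's lemma now gives
\begin{equation}\label{eq_limit}
\sum_k\gamma_k\frac{N_F(ha^k)}h\le\liminf_iJ_{\delta_i}(F_i)\le L(F)-\xi\qquad\text{for all }h>0.
\end{equation}

\emph{Step 3: calibration.} By (F3) and Lemma~\ref{lm_directions}~c),
\begin{align}
L(F)&=\sum_{y<z}\int_{\Sigma_{yz}}\chi\,(b^y-b^z)\cdot\nu_{yz}\,d\mathcal H^{n-1}\nonumber\\
&\le\sum_k\gamma_k\sum_{y<z}\int_{\Sigma_{yz}}|a^k\cdot\nu_{yz}|\,d\mathcal H^{n-1}=\sum_k\frac{\gamma_k}2\sum_y|a^k\cdot\nabla\one_{A_y}|(C).\label{eq_calib}
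\end{align}
Let $\psi$ be smooth with compact support in $C$ and $|\psi|\le1$. Moving a difference quotient from $\psi$ to $\one_{A_y}$ gives
\[
\int_{A_y}a\cdot\nabla\psi=\lim_{h\downarrow0}\int\psi(p)\,\frac{\one_{A_y}(p)-\one_{A_y}(p+ha)}h\,dp\le\liminf_{h\downarrow0}\int_{C\cap(C-ha)}\frac{|\one_{A_y}(p)-\one_{A_y}(p+ha)|}h\,dp .
\]
The supremum of the left side over $\psi$ is $|a\cdot\nabla\one_{A_y}|(C)$. The integrals on the right sum over $y$ to $2N_F(ha)/h$. Thus (\ref{eq_calib}) implies $L(F)\le\liminf_{h\downarrow0}\sum_k\gamma_kN_F(ha^k)/h$. This contradicts (\ref{eq_limit}) and proves (\ref{eq_claim}).
\end{IEEEproof}

\subsection{Main Argument}
\begin{IEEEproof}
\emph{Step 1: upper bound in i).} Let $\eta\in\mathcal E_\epsilon$ and $Q=\Pi^\eta$. Since $\E[\Pi|U]=Q$ and $\|p-q\|_2^2\le2V(p,q)^2\le D(p\|q)$,
\[
\E[\tau(Q)]-\E[\tau(\Pi)]=\frac13\,\E\sum_y(\Pi_y-Q_y)^2(\Pi_y+2Q_y)\le\E\|\Pi-Q\|_2^2\le\epsilon .
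\]
Theorem~\ref{th_stable} gives $\sup_{\eta\in\mathcal E_\epsilon}\err(W_*,\eta)^2\le2\epsilon\,(\E[\tau(\Pi)]+\epsilon)$.

\emph{Step 2: upper bound in ii).} With $\eta$ and $Q$ as above, take $W\sim\mathrm{Unif}[0,1]$ independent of $X$ and put $\hat Y=f_*(W,Q)$. Using fresh randomness, generate $Y$ from $(X,\hat Y)$ so that, given $X$, the pair $(Y,\hat Y)$ is a maximal coupling of $\Pi$ and $Q$. Then $W$ is a noise, and $\err(W,\eta)\le\E\,V(\Pi,Q)$.

Suppose that $D(p\|q)<\infty$ and $V=V(p,q)=p(A)-q(A)>0$. Data processing and Taylor's formula for the binary divergence give $D(p\|q)\ge V^2/(2c(1-c))$ for some $c$ between $q(A)$ and $p(A)$. Since $c(1-c)\le\beta(p)+V$, we obtain $V^2\le2(\beta(p)+V)D(p\|q)$. The Cauchy--Schwarz and Pinsker inequalities then give
\[
\underline\omega(\epsilon)^2\le2\epsilon\,\big(\E[\beta(\Pi)]+\sqrt{\epsilon/2}\big).
\]

\emph{Step 3: localization.} We turn to the lower bounds. Let $g=\tau$ for part i) and $g=\beta$ for part ii). In both cases $g$ is continuous and positive in the interior of the simplex. Let $\rho$ be the density of $\Pi$, and fix $0<\kappa<1$.

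Call an interior point $q$ good if $\rho$ is positive and continuous at $q$. Almost surely, $\Pi$ is good. Every small enough closed cube $C$ centered at a good point $q$ lies in the interior of the simplex, and has a number $\rho_C>0$ such that
\begin{equation}\label{eq_cube}
\rho_C\le\rho(p)\le(1+\kappa)\rho_C,\qquad q_y\le(1+\kappa)p_y,\qquad g(p)\le(1+\kappa)g(q)
\end{equation}
for all $p\in C$ and $y\in\Y$. By the Vitali covering theorem, countably many disjoint cubes of this kind cover almost all good points. We can therefore select finitely many of them, with interiors $C_j$, centers $q^j$ and numbers $\rho_j$, such that
\begin{equation}\label{eq_S}
S\equiv\sum_j\rho_j\,|C_j|\,g(q^j)\ge(1+\kappa)^{-3}\,\E[g(\Pi)].
\end{equation}
These cubes depend on neither the noise nor $\epsilon$. Define $\delta>0$ by
\begin{equation}\label{eq_delta}
\epsilon=(1+\kappa)^4\delta^2S/8 .
\end{equation}

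\emph{Step 4: a noise induces an exact random labeling.} Let $W$ be any noise, and let $W'$ be uniform and independent of $(W,X)$. Let $F(p)$ be the quantile transform of $W'$ for a measurable version of the conditional law of $Y$ given $W$ and $\Pi=p$. Then $(W,\Pi,F(\Pi))$ has the same law as $(W,\Pi,Y)$.

The seed $(W,W')$ is independent of $\Pi$, and $\PP(Y=y|\Pi)=\Pi_y$. Hence $\PP(F(p)=y)=p_y$ for almost every $p$ with $\rho(p)>0$, so $F$ is exact on each $C_j$. Also, for an encoder of the form $\eta=\zeta\circ\pi$ and any decoder $f$,
\begin{equation}\label{eq_errint}
\PP\big(Y\ne f(W,\eta(X))\big)=\int\rho(p)\,\PP\big(F(p)\ne f(W,\zeta(p))\big)\,dp .
\end{equation}

\emph{Step 5: encoders that merge pairs of posteriors.} Let $\alpha^j\in\mathbb T\setminus\{0\}$ be vectors, to be chosen below, with
\begin{equation}\label{eq_steps}
\sum_y(\alpha^j_y)^2/q^j_y\le(1+\kappa)^2\delta^2g(q^j).
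\end{equation}
Split $C_j\cap(C_j-\alpha^j)$ into two parts according to the parity of $\lfloor p\cdot\alpha^j/\|\alpha^j\|^2\rfloor$, and let $B_j$ be one of the parts. Translation by $\alpha^j$ changes the parity, so $B_j$ and $B_j+\alpha^j$ are disjoint subsets of $C_j$. Define
\[
\zeta(p)=\zeta(p+\alpha^j)=p+\alpha^j/2\qquad\text{for }p\in B_j,
\]
and $\zeta(p)=p$ at all other points. Let $\eta=\zeta\circ\pi$.

Taylor's formula gives $D(p\|p')\le\sum_y(p_y-p'_y)^2/(2\min\{p_y,p'_y\})$. By (\ref{eq_cube}) and (\ref{eq_steps}), it follows that $D(p\|\zeta(p))\le(1+\kappa)^3\delta^2g(q^j)/8$ on $C_j$. Applying (\ref{eq_risk}) with $v(\cdot|u)=u$, we get
\[
I(X;Y|\eta(X))\le\E\,D(\Pi\|\zeta(\Pi))\le(1+\kappa)^4\delta^2S/8=\epsilon .
\]
Thus $\eta\in\mathcal E_\epsilon$. For $p\in B_j$, any decoder returns the same label at $p$ and at $p+\alpha^j$. If $F(p)\ne F(p+\alpha^j)$, it is wrong at one of these points at least. So (\ref{eq_errint}) gives
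\begin{equation}\label{eq_errlow}
\err(W,\eta)\ge\sum_j\rho_j\int_{B_j}\PP\big(F(p)\ne F(p+\alpha^j)\big)\,dp .
\end{equation}

\emph{Step 6: choice of $\alpha^j$ and $B_j$.} We show that, for all $\epsilon$ below a threshold that does not depend on $W$, the $j$-th integral in (\ref{eq_errlow}) can be made at least $(1-\kappa)\delta g(q^j)|C_j|/2$.

For part i), take $\epsilon$ so small that $\delta$ is below the finitely many thresholds of Lemma~\ref{lm_labeling} for the cubes $C_j$. Let $\alpha^j$ be the vector $t\delta a^k$ that this lemma provides for the restriction of $F$ to $C_j$. It satisfies (\ref{eq_steps}) by Lemma~\ref{lm_directions}~a). The integrals over the two parity classes add up to $\E\,N_F(\alpha^j)$, and we let $B_j$ be the class with the larger integral. The resulting encoder is deterministic. It depends on the noise only through the joint law of $(W,X,Y)$.

For part ii), let $A_j\subset\Y$ attain $\beta(q^j)$, and put $\alpha^j_y=\delta q^j_y(\one_{A_j}(y)-q^j(A_j))$. Then $\sum_y(\alpha^j_y)^2/q^j_y=\delta^2\beta(q^j)$, so (\ref{eq_steps}) holds. By exactness, for almost every $p\in C_j\cap(C_j-\alpha^j)$,
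\[
\PP\big(F(p)\ne F(p+\alpha^j)\big)\ge\sum_{y\in A_j}\alpha^j_y=\delta\beta(q^j).
\]
Let $B_j$ be the parity class of larger measure. For small $\delta$, we have $|B_j|\ge(1-\kappa)|C_j|/2$. This encoder does not depend on the noise at all.

\emph{Step 7: conclusion.} In both cases, (\ref{eq_errlow}) gives $\err(W,\eta)\ge(1-\kappa)\delta S/2$. By (\ref{eq_S}) and (\ref{eq_delta}),
\[
\frac{\err(W,\eta)^2}\epsilon\ge\frac{2(1-\kappa)^2}{(1+\kappa)^4}\,S\ge\frac{2(1-\kappa)^2}{(1+\kappa)^7}\,\E[g(\Pi)].
\]
In part i), every noise has an encoder in $\mathcal E_\epsilon$ with this property, which bounds $\overline\omega(\epsilon)$ from below. In part ii), one encoder in $\mathcal E_\epsilon$ has this property for every noise, which bounds $\underline\omega(\epsilon)$ from below. Letting $\epsilon\downarrow0$ and then $\kappa\downarrow0$ matches the upper bounds of Steps 1 and 2.
\end{IEEEproof}

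\end{document}
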